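\documentclass[11pt]{article}
\usepackage{mathptmx}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Bb}{\mathbb{B}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\esssup}{ess\,sup}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\begin{document}

\title{Non-Nested Disintegration of Risk Forms:\\ Rigidity, Stability, and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
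We study risk forms on a finite product of Polish spaces, each with at least two points, that are conditionally consistent up to an error $\varepsilon$ with respect to every member of a family of sets of coordinates. The forms are monotonic, normalized, translation equivariant, and have the support property; neither law invariance nor convexity is assumed. Let $\ell$ be the least number of steps in a sequence of members of the family in which neighbors are incomparable, every coordinate occurs, and no coordinate occurs throughout. If $\ell$ is finite, we prove that the largest possible distance from such a form to the entropic forms, on costs with values in $[0,1]$, equals $\min(1,\ell\varepsilon)$ up to absolute constants. The lower bound is attained by coherent forms. If $\ell$ is infinite, a coherent non-entropic form is exactly consistent. In particular, on a product of two spaces, only the entropic forms (including the mean and the essential extrema) are conditionally consistent in both orders.
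\end{abstract}

\section{Introduction}

A measure of risk is usually defined for random variables on one probability space \cite{ADEH,FS}, and its dynamic versions are compositions of conditional mappings along one filtration \cite{RS}. Dentcheva and Ruszczy\'nski \cite{DR} made the probability measure a second argument and called the resulting functionals $\rho[Z,P]$ \emph{risk forms}. They introduced \emph{conditional consistency} with respect to a set of coordinates of a product space, and showed that it allows one to compute risk in two steps: first conditionally on these coordinates, and then under their marginal distribution. Similar conditions are used in risk-averse control with partial information \cite{FR,BCR}.

This construction prescribes no order in which the coordinates are observed. However, the tower property in \cite[Sec.~5]{DR} compares only nested sets of coordinates. A decision maker who can choose between several inspections needs one form that is consistent, at least approximately, with respect to sets that are not nested. We determine how far the theory extends in this direction. Throughout, every factor has at least two points, and all forms satisfy the standing assumptions of \cite[Sec.~4]{DR}: monotonicity, normalization, translation equivariance, and the support property.

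The entropic forms $\frac1\gamma\ln\int e^{\gamma Z}\,dP$, with their limits at $\gamma=0,\pm\infty$, are consistent with respect to every set. The closest earlier results characterize them \emph{among law invariant functionals}. Kupper and Schachermayer \cite{KS} proved that a relevant, law invariant, and time consistent risk measure on a standard filtered space with infinite horizon is entropic. F\"ollmer \cite{Fo} obtained a one-step version for convex measures, and Beiglb\"ock, Pesenti, and Sylvestre \cite[Th.~2.15]{BPS} proved the theorem for two periods on the unit square, without convexity. For a fixed probability measure, Cohen \cite{Co} described the coherent measures that are time consistent for all filtrations. In utility theory, it is well known that separability with respect to overlapping groups of variables forces an additive structure, under continuity and sensitivity assumptions \cite{Go,MP,LRW}. These results concern exact consistency. Approximation by consistent measures along a single filtration is studied in \cite{IPS}.

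In Section~\ref{s:defect}, we define the defect of conditional consistency and associate with every family $\Jc$ of sets of coordinates a combinatorial quantity $\ell(\Jc)$. Our main result is that, whenever $\ell(\Jc)<\infty$,
\begin{equation}\label{main}
\tfrac1{288}\min\big(1,\ell(\Jc)\varepsilon\big)\ \le\
\sup\big\{\dist(\rho):\ \Delta_J(\rho)\le\varepsilon\ \ \forall J\in\Jc\big\}
\ \le\ \min\big(1,1250\,\ell(\Jc)\varepsilon\big).
\end{equation}
Here $\Delta_J(\rho)$ is the defect with respect to $J$ and $\dist(\rho)$ is the distance to the entropic forms, both measured on costs whose range has length at most one. The constants do not depend on the family, on the spaces, or on their number.

The upper bound is proved in Sections~\ref{s:two} and~\ref{s:upper}. For $\varepsilon=0$, it shows that consistency in both orders forces the entropic form, already on a space of $2\times2$ points. Law invariance is a conclusion here, and no relevance, convexity, or continuity in $P$ is needed.

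The lower bound is the subject of Section~\ref{s:lower}. We construct three coherent forms in which small defects accumulate in three different ways, and prove that for every family with $\ell(\Jc)<\infty$ one of them matches the upper bound. These forms are far from every law invariant form, so the effect cannot be seen in the setting of \cite{KS,Fo,BPS}. If $\ell(\Jc)=\infty$, we obtain a non-entropic form with no defect at all.

\section{Approximate Conditional Consistency}
\label{s:defect}

For a Polish space $\Yc$, let $\Pc(\Yc)$ be the set of its Borel probability measures, $\Bb(\Yc)$ the space of bounded Borel functions, and $\Bb_1(\Yc)$ the set of those with values in $[0,1]$. We use one name for the properties required in \cite{DR}.

\begin{definition}
A functional $\rho:\Bb(\Yc)\times\Pc(\Yc)\to\Rb$, Borel in its second argument, is a \emph{monetary risk form} if for all $Z$, $Z'$, $P$, and all $a\in\Rb$:
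\begin{enumerate}
\item $Z\le Z'$ implies $\rho[Z,P]\le\rho[Z',P]$;
\item $\rho[0,P]=0$ and $\rho[Z+a,P]=\rho[Z,P]+a$;
\item $Z=Z'$ on $\supp P$ implies $\rho[Z,P]=\rho[Z',P]$ (the support property).
\end{enumerate}
It is \emph{coherent} if it is also convex and positively homogeneous in $Z$. It is \emph{law invariant} if $\rho[Z,P]$ depends only on the distribution of $Z$ under $P$.
\end{definition}

A monetary form is nonexpansive in $Z$ for the supremum norm, and $\inf Z\le\rho[Z,P]\le\sup Z$. We compare two monetary forms by
\[
\|\rho-\sigma\|=\sup\big\{|\rho[Z,P]-\sigma[Z,P]|:\ Z\in\Bb_1(\Yc),\ P\in\Pc(\Yc)\big\}\le1 .
\]
The \emph{entropic forms} are $\Ec_\gamma[Z,P]=\frac1\gamma\ln\int e^{\gamma Z}dP$ for real $\gamma\ne0$, the mean $\Ec_0$, the essential supremum $\Ec_\infty$, and the essential infimum $\Ec_{-\infty}$. For fixed $[Z,P]$, the value is continuous and nondecreasing in $\gamma\in[-\infty,\infty]$. We set
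\[
\dist(\rho)=\inf_{\gamma\in[-\infty,\infty]}\|\rho-\Ec_\gamma\| .
\]
Let $v_\gamma(p)$ be the value of $\Ec_\gamma$ on the indicator of an event of probability $p$. For finite $\gamma$, the inverse of $v_\gamma$ is $u_\gamma(z)=(e^{\gamma z}-1)/(e^\gamma-1)$, with $u_0(z)=z$, and
\begin{equation}\label{quasi}
\Ec_\gamma[Z,P]=v_\gamma\Big(\int u_\gamma(Z)\,dP\Big),\qquad Z\in\Bb_1(\Yc).
\end{equation}

\begin{lemma}\label{l:entropic}
For all $\gamma,\gamma'\in[-\infty,\infty]$ we have $\|\Ec_\gamma-\Ec_{\gamma'}\|\le\|v_\gamma-v_{\gamma'}\|_\infty$.
\end{lemma}
\begin{proof}
Let $\gamma<\gamma'$. If one of them is infinite, the right hand side equals $1$. Otherwise $v_\gamma\le v_{\gamma'}$ gives $u_{\gamma'}\le u_\gamma$. With $p=\int u_\gamma(Z)\,dP$, formula \eqref{quasi} yields
$v_\gamma(p)=\Ec_\gamma[Z,P]\le\Ec_{\gamma'}[Z,P]\le v_{\gamma'}(p)$.
\end{proof}

From now on, $N=\{1,\dots,n\}$ with $n\ge2$, and $\Xc=\prod_{j\in N}\Xc_j$, where each $\Xc_j$ is a Polish space with at least two points. We label two points of each factor by $0$ and $1$. Thus $\Xc$ contains the cube $\{0,1\}^n$, with opposite vertices $\mathbf0$ and $\mathbf1$.

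For $\emptyset\ne J\subsetneq N$, we write $\Xc_J=\prod_{j\in J}\Xc_j$ and $J^c=N\setminus J$, and $x_J$ is the projection of $x$ on $\Xc_J$. Every $P\in\Pc(\Xc)$ can be written as $\lambda\otimes Q$, where $\lambda\in\Pc(\Xc_J)$ is its \emph{$J$-marginal} and $Q:\Xc_J\to\Pc(\Xc_{J^c})$ is a Borel kernel. The \emph{conditional risk} at $y\in\Xc_J$ is $\rho[Z,\delta_y\otimes Q]$. Following \cite{DR}, the form $\rho$ is \emph{conditionally consistent with respect to $J$} if the relation
\begin{equation}\label{premise}
\rho[Z,\delta_y\otimes Q]\le\rho[Z',\delta_y\otimes Q'],\qquad\forall\,y\in\Xc_J,
\end{equation}
implies $\rho[Z,\lambda\otimes Q]\le\rho[Z',\lambda\otimes Q']$ for all $\lambda\in\Pc(\Xc_J)$. The entropic forms have this property, because
\begin{equation}\label{tower}
\Ec_\gamma[Z,\lambda\otimes Q]=\Ec_\gamma\big[y\mapsto\Ec_\gamma[Z,\delta_y\otimes Q],\lambda\big].
\end{equation}

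\begin{definition}\label{d:defect}
The \emph{defect} $\Delta_J(\rho)$ is the supremum of $\rho[Z,\lambda\otimes Q]-\rho[Z',\lambda\otimes Q']$ over all $\lambda$, $Q$, $Q'$, $Z$, $Z'$ such that \eqref{premise} holds, $\sup Z-\inf Z\le1$, and $\sup Z'-\inf Z'\le1$.
\end{definition}

The defect is the largest amount by which an alternative can be worse before the observation, although it is at least as good after each of its outcomes.

\begin{lemma}\label{l:compare}
Let $\rho$ and $\sigma$ be monetary forms on $\Xc$, let $Z,Z'\in\Bb_1(\Xc)$, and let $c\ge0$.
\begin{enumerate}
\item If $\rho[Z,\delta_y\otimes Q]\le\rho[Z',\delta_y\otimes Q']+c$ for all $y\in\supp\lambda$, then
\[
\rho[Z,\lambda\otimes Q]\le\rho[Z',\lambda\otimes Q']+c+\Delta_J(\rho).
\]
\item If $Z$ depends only on $x_J$, and $P$ and $P'$ have the same $J$-marginal, then $|\rho[Z,P]-\rho[Z,P']|\le\Delta_J(\rho)$.
\item $\Delta_J(\rho)\le\Delta_J(\sigma)+4\|\rho-\sigma\|$.
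\end{enumerate}
\end{lemma}
\begin{proof}
(i) Replace $Z$ and $Z'$ by zero outside the closed set $\supp\lambda\times\Xc_{J^c}$. By the support property, no value in the statement changes, and both conditional risks vanish for $y\notin\supp\lambda$. Now $Z$ and $Z'+c$ satisfy \eqref{premise}.

(ii) Under both measures, the conditional risk at $y$ equals $Z(y)$, so (i) applies with $c=0$.

(iii) By translation, $|\rho-\sigma|\le\|\rho-\sigma\|$ on all functions allowed in Definition~\ref{d:defect}. If $Z$ and $Z'$ satisfy \eqref{premise} for $\rho$, then $Z$ and $Z'+2\|\rho-\sigma\|$ satisfy it for $\sigma$. Returning from $\sigma$ to $\rho$ in the conclusion costs another $2\|\rho-\sigma\|$.
\end{proof}

In what follows, $\Jc$ is a nonempty family of nonempty proper subsets of $N$. Two sets are \emph{incomparable} if neither contains the other.

\begin{definition}
A \emph{walk with $m$ steps} is a sequence $J_0,\dots,J_m$ in $\Jc$ in which $J_{t-1}$ and $J_t$ are incomparable for $t=1,\dots,m$. It is \emph{complete} if $\bigcup_tJ_t=N$ and $\bigcap_tJ_t=\emptyset$. We denote by $\ell(\Jc)$ the least number of steps of a complete walk, and set $\ell(\Jc)=\infty$ if none exists.
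\end{definition}

For example, $\ell=\infty$ for a nested family, and $\ell=1$ for $\Jc=\{J,J^c\}$. The family of all sets with $k$ elements has $\ell=\lceil n/\min(k,n-k)\rceil-1$. The sets $\{1,\dots,k\}$ and $\{1,\dots,k-1,k+1\}$, $1\le k<n$, describe a sequential inspection in which two consecutive tests may be interchanged; this family has $\ell=n-2$ for $n\ge3$.

\section{Two Incomparable Observations}
\label{s:two}

We begin with a stability result for one functional equation. Replacing each outcome by an equivalent lottery on two extreme outcomes is a classical device in the theory of means and of expected utility, and so is the fact that translation equivariance singles out the exponential means \cite{Na,dF}. Our proof ends with a bounded-interval version of the doubling argument of Hyers \cite{Hy}.

\begin{lemma}\label{l:equation}
Let $\beta$ be a monetary form on a Polish space $\Yc$ with at least two points. Suppose $v:[0,1]\to[0,1]$ is Borel, $v(0)=0$, $v(1)=1$, and
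\begin{equation}\label{K}
\Big|\beta[v\circ q,\nu]-v\Big(\int q\,d\nu\Big)\Big|\le\eta,\qquad\forall\,q\in\Bb_1(\Yc),\ \nu\in\Pc(\Yc).
\end{equation}
Then $\|\beta-\Ec_\gamma\|\le100\eta$ for some $\gamma\in[-\infty,\infty]$.
\end{lemma}
\begin{proof}
Fix $y_0\ne y_1$ in $\Yc$, and write $m_p(a,b)=\beta[g,(1-p)\delta_{y_0}+p\delta_{y_1}]$, where $g(y_0)=a$ and $g(y_1)=b$. The function $m_p$ is nondecreasing, translation equivariant, and nonexpansive in the maximum norm.

\emph{Step 1: reduction to a monotone $v$.}
By \eqref{K},
\[
v\big((1-p)r+p\big)\ge m_p(v(r),1)-\eta\ge v(r)-\eta,\qquad p,r\in[0,1].
\]
Hence $\bar v(s)=\sup_{r\le s}v(r)$ satisfies $v\le\bar v\le v+\eta$, $\bar v(0)=0$, and $\bar v(1)=1$. Replacing $v$ by $\bar v$, we may assume that $v$ is nondecreasing and that \eqref{K} holds with $\theta=2\eta$ in place of $\eta$. In particular,
\begin{equation}\label{K2}
\big|m_p(v(r),v(s))-v((1-p)r+ps)\big|\le\theta,\qquad p,r,s\in[0,1].
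\end{equation}
We shall prove the bound $49\theta$. We may assume that $\theta<1/4$, since otherwise it is trivial.

\emph{Step 2: the endpoints.}
Let $a=v(0+)$, $c=\min(a,1-a)$, and $p\in(0,1)$. Taking $r=0$ and $s\downarrow0$ in \eqref{K2}, we get $m_p(0,a)\ge a-\theta$. Taking $s=1$ and $r\downarrow0$, we get $m_p(a,1)\le v(p+)+\theta$. Therefore
\[
c+a-\theta\le m_p(c,c+a)\le m_p(a,1)\le v(p+)+\theta .
\]
Letting $p\downarrow0$, we conclude that $c\le2\theta$.

Suppose $1-a\le2\theta$. Applying \eqref{K} to the indicator $1_A$ of a set $A$, we see that $\beta[1_A,\nu]\ge1-3\theta$ if $\nu(A)>0$, and $\beta[1_A,\nu]\le\theta$ if $\nu(A)=0$. For $g\in\Bb_1(\Yc)$ and $z\in[0,1]$, we have
\[
z-1+1_{\{g\ge z\}}\le g\le z+1_{\{g>z\}} .
\]
We use the left inequality for all $z$ with $\nu\{g\ge z\}>0$, and the right one for $z=\Ec_\infty[g,\nu]$. This gives $\|\beta-\Ec_\infty\|\le3\theta$, and the proof is finished in this case. We may thus assume that $v(0+)\le2\theta$.

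The form $1-\beta[1-g,\nu]$ and the function $1-v(1-p)$ satisfy the same hypotheses. Consequently, either $\|\beta-\Ec_{-\infty}\|\le3\theta$, or $v(1-)\ge1-2\theta$. We assume the latter.

\emph{Step 3: the choice of $\gamma$.}
Since $v(0+)<\frac12<v(1-)$, the number $p^*=\sup\{p:v(p)\le\frac12\}$ belongs to $(0,1)$, and $v(p^*-)\le\frac12\le v(p^*+)$. For $r<r'<p^*$, choose $p\in(0,1)$ with $(1-p)\frac{r+r'}2+p=p^*$. By \eqref{K2} with $s=1$,
\[
v(p^*+)-v(p^*-)\le v((1-p)r'+p)-v((1-p)r+p)\le2\theta+v(r')-v(r).
\]
Letting $r,r'\uparrow p^*$, we obtain $|v(p^*)-\frac12|\le2\theta$.

Choose $\gamma\in\Rb$ such that $u_\gamma(\frac12)=1/(1+e^{\gamma/2})=p^*$, and set $F=v\circ u_\gamma$. Then $F(0)=0$, $F(1)=1$, and $|F(\frac12)-\frac12|\le2\theta$. By \eqref{quasi}, inequality \eqref{K} with $q=u_\gamma\circ g$ reads
\begin{equation}\label{conj}
\big|\beta[F\circ g,\nu]-F\big(\Ec_\gamma[g,\nu]\big)\big|\le\theta,\qquad g\in\Bb_1(\Yc),\ \nu\in\Pc(\Yc).
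\end{equation}

\emph{Step 4: $F$ is close to the identity.}
Let $s,t\in[0,\frac12]$ and $h(t)=F(t+\frac12)-F(t)$. Put $p=u_\gamma(s)/p^*\in[0,1]$. The lottery with outcomes $0,\frac12$ and probabilities $1-p,p$ has entropic value $s$, and so its translation by $t$ has entropic value $t+s$. By \eqref{conj},
\[
\big|F(t)+m_p(0,h(t))-F(t+s)\big|\le\theta .
\]
The number $p$ does not depend on $t$. Comparing with the case $t=0$, we get
\begin{equation}\label{cauchy}
|F(t+s)-F(t)-F(s)|\le2\theta+|h(t)-h(0)| .
\end{equation}
For $t=\frac12$, this means that $|h(s)-h(0)|\le2\theta+|1-2F(\frac12)|\le6\theta$ for every $s\in[0,\frac12]$. Using this estimate, $h(0)=F(\frac12)$, and \eqref{cauchy} with $s=t$, we obtain
\[
\big|F(t+\tfrac12)-F(t)-\tfrac12\big|\le8\theta,\qquad|F(2t)-2F(t)|\le8\theta,\qquad t\in[0,\tfrac12].
\]
Let $M$ and $M'$ be the suprema of $|F(z)-z|$ over $[0,\frac12]$ and over $[0,1]$. The last two inequalities give $M'\le M+8\theta$ and $2M\le M'+8\theta$. Hence $M\le16\theta$ and $M'\le24\theta$. It follows from \eqref{conj} that $\|\beta-\Ec_\gamma\|\le\theta+2M'\le49\theta$.
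\end{proof}

We return to a monetary form $\rho$ on the product $\Xc$. For $S\subseteq N$, the \emph{$S$-slice through $x$} is the closed set $\{y\in\Xc:y_j=x_j\text{ for }j\notin S\}$. By the support property, the restriction of $\rho$ to the measures concentrated on a slice is a monetary form on that slice. These restrictions are the conditional risk forms of \cite{DR}.

Let $B_{i,x}(p)$ be the distribution of the point obtained from $x$ by setting its $i$th coordinate to $1$ with probability $p$, and to $0$ otherwise. Let $I_i$ be the indicator of $\{y\in\Xc:y_i=1\}$. We define the \emph{calibration curves}
\[
v_{i,x}(p)=\rho[I_i,B_{i,x}(p)],\qquad p\in[0,1].
\]
They are Borel, take values in $[0,1]$, and satisfy $v_{i,x}(0)=0$ and $v_{i,x}(1)=1$. The symbol $\triangle$ denotes the symmetric difference.

\begin{lemma}\label{l:pair}
Suppose $\rho$ is monetary, $J$ and $L$ are incomparable, $\Delta_J(\rho)\le\varepsilon$, and $\Delta_L(\rho)\le\varepsilon$.
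\begin{enumerate}
\item If $i,k\in J\triangle L$, and $x$ and $x'$ agree on $J\cap L$, then $\|v_{i,x}-v_{k,x'}\|_\infty\le4\varepsilon$.
\item The restriction of $\rho$ to each $(J\setminus L)$-slice is within $300\varepsilon$ of an entropic form, whose parameter may depend on the slice.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) First let $i\in J\setminus L$ and $k\in L\setminus J$. Choose $z$ with $z_J=x_J$ and $z_L=x'_L$. Let $P$ be the distribution of the point obtained from $z$ by setting the coordinates $i$ and $k$ both to $1$ with probability $p$, and both to $0$ otherwise. Then $P$ has the same $J$-marginal as $B_{i,x}(p)$, and the same $L$-marginal as $B_{k,x'}(p)$. Moreover, $I_i=I_k$ on $\supp P$. Two applications of Lemma~\ref{l:compare}(ii) give $|v_{i,x}(p)-v_{k,x'}(p)|\le2\varepsilon$. The case $i\in L\setminus J$, $k\in J\setminus L$ is symmetric. If $i$ and $k$ belong to the same one of these two sets, we pass through an index in the other.

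(ii) Let $\Yc$ be the $(J\setminus L)$-slice through $x$. Fix $k\in L\setminus J$ and put $v=v_{k,x}$. For $q\in\Bb_1(\Yc)$ and $\nu\in\Pc(\Yc)$, consider the measure
\[
P=\int_\Yc B_{k,y}(q(y))\;\nu(dy).
\]
Every $y\in\Yc$ satisfies $y_L=x_L$. Thus $P$ has the same $L$-marginal as $B_{k,x}(\int q\,d\nu)$, and $B_{k,y}(p)$ has the same $L$-marginal as $B_{k,x}(p)$. Lemma~\ref{l:compare}(ii) yields
\[
\Big|\rho[I_k,P]-v\Big(\int q\,d\nu\Big)\Big|\le\varepsilon,\qquad\|v_{k,y}-v\|_\infty\le\varepsilon,\quad y\in\Yc .
\]
Now we condition on $J$. Since $k\notin J$, the measures $P$ and $\nu$ have the same $J$-marginal, whose support is contained in the closed set $\{y_J:y\in\Yc\}$. The projection $y_J$ determines $y\in\Yc$. The conditional risks of $[I_k,P]$ and $[v\circ q,\nu]$ at $y_J$ are $v_{k,y}(q(y))$ and $v(q(y))$, which differ by at most $\varepsilon$. By Lemma~\ref{l:compare}(i), $|\rho[I_k,P]-\rho[v\circ q,\nu]|\le2\varepsilon$.

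Therefore, the restriction of $\rho$ to $\Yc$ satisfies \eqref{K} with $\eta=3\varepsilon$, and Lemma~\ref{l:equation} applies.
\end{proof}

\section{Stability of Composite Disintegration}
\label{s:upper}

We now assemble the slices along a complete walk. Their entropic parameters may drift by an amount proportional to the length of the walk. Paying for this drift at every step would give a quadratic bound. We pay for it only once, by enclosing $\rho$ between two entropic forms.

\begin{theorem}\label{t:upper}
Suppose $\ell=\ell(\Jc)<\infty$, and a monetary form $\rho$ on $\Xc$ satisfies $\Delta_J(\rho)\le\varepsilon$ for all $J\in\Jc$. Then $\gamma\in[-\infty,\infty]$ exists such that
\[
\|\rho-\Ec_\gamma\|\le1250\,\ell\,\varepsilon .
\]
\end{theorem}
\begin{proof}
Let $J_0,\dots,J_\ell$ be a complete walk, and let $A_t=J_{t-1}\triangle J_t$. Every index belongs to some, but not all, sets of the walk. Hence $A_1\cup\dots\cup A_\ell=N$.

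\emph{Step 1: all calibration curves are close.}
We claim that
\begin{equation}\label{neighbors}
\|v_{i,x}-v_{k,x}\|_\infty\le8\varepsilon,\qquad i\in A_t,\ k\in A_{t+1},\ x\in\Xc .
\end{equation}
If $A_t$ and $A_{t+1}$ have a common index, we pass through it and use Lemma~\ref{l:pair}(i) twice. Suppose they are disjoint. Then the elements of $J_{t-1}\setminus J_t$ do not belong to $J_{t+1}$, while the elements of $J_t\setminus J_{t-1}$ do. Thus $J_{t-1}$ and $J_{t+1}$ are incomparable, their symmetric difference is $A_t\cup A_{t+1}$, and Lemma~\ref{l:pair}(i) applies to this pair. This proves \eqref{neighbors}. Together with Lemma~\ref{l:pair}(i), it gives $\|v_{i,x}-v_{k,x}\|_\infty\le8\ell\varepsilon$ for all $i,k\in N$ and all $x$.

To change the base point from $x$ to $x'$, put $x^0=x$, and obtain $x^t$ from $x^{t-1}$ by copying the coordinates in $A_t$ from $x'$. Then $x^\ell=x'$, and the points $x^{t-1}$ and $x^t$ agree on $J_{t-1}\cap J_t$. Choose $i_t\in A_t$. Passing from $v_{i_t,x^{t-1}}$ to $v_{i_t,x^t}$ costs at most $4\varepsilon$, and passing on to $v_{i_{t+1},x^t}$ costs at most $8\varepsilon$. Therefore $\|v_{i_1,x}-v_{i_\ell,x'}\|_\infty\le12\ell\varepsilon$, and
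\begin{equation}\label{drift}
\|v_{i,x}-v_{k,x'}\|_\infty\le28\ell\varepsilon,\qquad i,k\in N,\ x,x'\in\Xc .
\end{equation}

\emph{Step 2: two extreme parameters.}
Call the sets $J_{t-1}\setminus J_t$ and $J_t\setminus J_{t-1}$, $t=1,\dots,\ell$, \emph{basic}. For every basic set $S$ and every $S$-slice, select a parameter $\gamma$ as in Lemma~\ref{l:pair}(ii). Let $\gamma_-$ and $\gamma_+$ be the infimum and the supremum of the selected parameters. For each selected $\gamma$, the function $v_\gamma$ is within $300\varepsilon$ of a calibration curve. By \eqref{drift}, the continuity of $v_\gamma(p)$ in $\gamma$, and Lemma~\ref{l:entropic},
\begin{equation}\label{spread}
\|\Ec_{\gamma_+}-\Ec_{\gamma_-}\|\le(28\ell+600)\varepsilon .
\end{equation}

\emph{Step 3: subadditivity of the error.}
For $S\subseteq N$, let $e(S)$ be the supremum of $\rho[Z,P]-\Ec_{\gamma_+}[Z,P]$ over all $Z\in\Bb_1(\Xc)$ and all $P$ concentrated on some $S$-slice. The function $e$ is nondecreasing with respect to inclusion, $e(\emptyset)=0$, and $e(S)\le300\varepsilon$ for basic $S$. We show that
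\begin{equation}\label{subadd}
e(S)\le e(S\cap J)+e(S\setminus J)+\varepsilon,\qquad S\subseteq N,\ J\in\Jc .
\end{equation}
Let $P$ be concentrated on the $S$-slice through $x$. Write $P=\lambda\otimes Q$ with $\lambda\in\Pc(\Xc_J)$, choosing $Q$ so that every $\delta_y\otimes Q$ is concentrated on an $(S\setminus J)$-slice. Put $f(y)=\Ec_{\gamma_+}[Z,\delta_y\otimes Q]$, regard $f$ as a function on $\Xc$, and let $Q'\equiv\delta_{x_{J^c}}$. Then
\[
\rho[Z,\delta_y\otimes Q]\le f(y)+e(S\setminus J)=\rho[f,\delta_y\otimes Q']+e(S\setminus J).
\]
The measure $\lambda\otimes Q'$ is concentrated on an $(S\cap J)$-slice. By Lemma~\ref{l:compare}(i),
\[
\rho[Z,P]\le\rho[f,\lambda\otimes Q']+e(S\setminus J)+\varepsilon
\le\Ec_{\gamma_+}[f,\lambda]+e(S\cap J)+e(S\setminus J)+\varepsilon .
\]
Since $\Ec_{\gamma_+}[f,\lambda]=\Ec_{\gamma_+}[Z,P]$ by \eqref{tower}, inequality \eqref{subadd} follows.

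\emph{Step 4: summation along the walk.}
Let $V_t=J_0\cap\dots\cap J_t$ and $W_t=J_0^c\cap\dots\cap J_t^c$. The sets $V_{t-1}\setminus J_t$ and $W_{t-1}\cap J_t$ are contained in basic sets. Applying \eqref{subadd} with $J=J_t$, we get
\[
e(V_{t-1})\le e(V_t)+301\varepsilon,\qquad e(W_{t-1})\le e(W_t)+301\varepsilon .
\]
As $V_\ell=W_\ell=\emptyset$, we conclude that $e(N)\le e(V_0)+e(W_0)+\varepsilon\le(602\ell+1)\varepsilon$. Steps 3 and 4 apply in the same way to the difference $\Ec_{\gamma_-}-\rho$. Thus, on $\Bb_1(\Xc)\times\Pc(\Xc)$,
\[
\Ec_{\gamma_-}-(602\ell+1)\varepsilon\le\rho\le\Ec_{\gamma_+}+(602\ell+1)\varepsilon .
\]
By \eqref{spread}, $\|\rho-\Ec_{\gamma_+}\|\le(630\ell+601)\varepsilon\le1250\,\ell\,\varepsilon$.
\end{proof}

The exact case describes what happens when the two sets in the tower property of \cite[Sec.~5]{DR} are not nested.

\begin{corollary}\label{c:exact}
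Let $\rho$ be a monetary form on $\Xc$.
\begin{enumerate}
\item If $\ell(\Jc)<\infty$, then $\rho$ is conditionally consistent with respect to all $J\in\Jc$ if and only if $\rho=\Ec_\gamma$ on $\Bb(\Xc)\times\Pc(\Xc)$ for some $\gamma\in[-\infty,\infty]$.
\item If $\rho$ is conditionally consistent with respect to two incomparable sets $J$ and $L$, then its restriction to the $(J\triangle L)$-slice through any point $x$ is entropic. The parameter depends only on the coordinates of $x$ in $J\cap L$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Sufficiency follows from \eqref{tower}. Conversely, for $s\ge1$, the monetary form $\rho_s[Z,P]=\rho[sZ,P]/s$ has zero defects. By Theorem~\ref{t:upper}, $\rho$ coincides with an entropic form on functions with values in $[0,s]$. Different parameters give different curves $v_\gamma$, and so the parameter does not depend on $s$. Translation extends the equality to $\Bb(\Xc)$.

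(ii) The slice is a copy of $\Xc_{J\setminus L}\times\Xc_{L\setminus J}$. Any two bounded functions can be brought into $\Bb_1(\Xc)$ by a common translation and scaling. Hence Lemma~\ref{l:compare}(i), applied to the forms $\rho_s$, shows that the restriction is conditionally consistent with respect to both factors. It is entropic by (i). Its parameter is determined by $v_{i,x}$ for any $i\in J\triangle L$, and Lemma~\ref{l:pair}(i) with $\varepsilon=0$ completes the proof.
\end{proof}

We also obtain a lower bound on the cost of reversing the order of two observations. It holds even if the marginal and conditional forms are redesigned for the new order.

\begin{corollary}
Let $n=2$, and let a monetary form $\rho$ be conditionally consistent with respect to $\{1\}$. Then
\[
\tfrac1{5000}\dist(\rho)\le\inf_\sigma\|\rho-\sigma\|\le\dist(\rho),
\]
where $\sigma$ ranges over the monetary forms that are conditionally consistent with respect to $\{2\}$.
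\end{corollary}
\begin{proof}
Every entropic form is a feasible $\sigma$. For any feasible $\sigma$, Lemma~\ref{l:compare}(iii) gives $\Delta_{\{2\}}(\rho)\le4\|\rho-\sigma\|$, and Theorem~\ref{t:upper} applies with $\ell=1$.
\end{proof}

\section{Lower Bounds}
\label{s:lower}

\subsection{Why a Complete Walk May Be Long}

Let $\tau$ be the least number of members of $\Jc$ with union $N$, and $\tau^*$ the least number of members with empty intersection. A \emph{cut} is a set $\emptyset\ne S\subsetneq N$ that is comparable with every member of $\Jc$. A chain $\emptyset\ne S_1\subsetneq\dots\subsetneq S_r\subsetneq N$ is \emph{sparse} if every member of $\Jc$ is incomparable with at most two of its sets.

\begin{lemma}\label{l:walk}
If a cut exists, then $\ell(\Jc)=\infty$. Otherwise $\tau$ and $\tau^*$ are finite, and a sparse chain of $r\ge1$ sets exists such that
\[
\ell(\Jc)\le\tau+\tau^*+2r .
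\]
In particular, $\ell(\Jc)\le4n$ whenever it is finite.
\end{lemma}
\begin{proof}
A subset of a cut $S$ is comparable with every superset of $S$. Thus a walk consists only of subsets of $S$, or only of supersets of $S$, and it cannot be complete.

Suppose no cut exists. Then $\bigcup\Jc=N$ and $\bigcap\Jc=\emptyset$, because otherwise one of these sets would be a cut. Hence $\tau,\tau^*\le n$. Choose $U_1,\dots,U_\tau$ with union $N$ among the maximal members of $\Jc$, and $L_1,\dots,L_{\tau^*}$ with empty intersection among the minimal members. The sets in each list are distinct, and therefore pairwise incomparable.

Let $h(J)\in\{0,1,\dots,\infty\}$ be the least number of steps of a walk from $L_1$ to $J$. We claim that for $J,J'\in\Jc$
\begin{equation}\label{layers}
h(J)<\infty\ \text{ and }\ h(J')\ge h(J)+2\quad\Longrightarrow\quad J\subsetneq J' .
\end{equation}
Indeed, every set on a shortest walk from $L_1$ to $J$ is comparable with $J'$ and different from it. The first one is contained in $J'$, by the minimality of $L_1$. If one of them is contained in $J'$, then so is the next, since otherwise the two would be comparable. This proves \eqref{layers}.

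If $h(U_1)=\infty$, then \eqref{layers} shows that $\bigcup\{J:h(J)<\infty\}$ is contained in every member with $h=\infty$, including $U_1$, and so it is a cut. Therefore $D=h(U_1)$ is finite. Let $L_1=M_0,\dots,M_D=U_1$ be a shortest walk. The sequence
\[
L_{\tau^*},\dots,L_2,\,M_0,\dots,M_D,\,U_2,\dots,U_\tau
\]
is a complete walk with $\tau+\tau^*+D-2$ steps. By \eqref{layers}, the sets $M_0,M_2,M_4,\dots$ form a strictly increasing chain of $r=\lfloor D/2\rfloor+1$ sets; thus $D\le2r$ and $r\le n$. If $J\in\Jc$ is incomparable with $M_s$, then $|h(J)-s|\le1$. This is true for at most two even $s$, and so the chain is sparse.
\end{proof}

\subsection{Three Coherent Forms}

We construct one form for each of the numbers $\tau$, $\tau^*$, and $r$. Each depends on a parameter $t\in[0,1]$. To bound distances from below, we use a simple observation. If $Z,Z'\in\Bb_1(\Xc)$, the models $[Z,P]$ and $[Z',P']$ have the same distribution, and $\rho[Z,P]-\rho[Z',P']\ge2c$, then $\|\rho-\sigma\|\ge c$ for every law invariant form $\sigma$.

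\begin{example}[A premium for interactions]\label{e:cover}
Suppose $\tau<\infty$. A \emph{face} $C$ of the cube $\{0,1\}^n$ is obtained by fixing some coordinates and leaving the others free. Let $\mu_C$ be the uniform distribution on $C$, and let $c(C)\le\tau$ be the least number of members of $\Jc$ that cover its free coordinates. Thus $c(C)=0$ exactly when $C$ is a vertex. With the parity $\chi(x)=(-1)^{x_1+\dots+x_n}$, put $\widehat Z(C)=\int Z\chi\,d\mu_C$. We define
\begin{gather*}
G[Z,P]=\max\Big\{\sum_Ca_C\,c(C)\,|\widehat Z(C)|:\ a_C\ge0,\ \ \sum_Ca_C\,\mu_C\le P\Big\},\\
\rho[Z,P]=\int Z\,dP+\frac t\tau\,G[Z,P].
\end{gather*}
The value $G[Z,P]$ is the optimum of a finite linear program, and is continuous in the masses that $P$ assigns to the vertices. Hence $\rho$ is Borel in $P$. Moreover, $\rho[Z,P]$ is the largest of the integrals of $Z$ with respect to the measures
\[
P+\frac t\tau\sum_C\pm\,a_C\,c(C)\,\chi\,\mu_C ,
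\]
over all feasible $a$ and all choices of signs. These measures lie between $0$ and $2P$. They have total mass one, because $\int\chi\,d\mu_C=0$ when $c(C)>0$. Therefore $\rho$ is a coherent monetary form.

Let $J\in\Jc$, $\lambda\in\Pc(\Xc_J)$, and $\sup Z-\inf Z\le1$. We claim that
\begin{equation}\label{G}
0\le G[Z,\lambda\otimes Q]-\int G[Z,\delta_y\otimes Q]\;\lambda(dy)\le\tfrac12 .
\end{equation}
The integral is a sum over $y\in\{0,1\}^J$, since the integrand vanishes elsewhere. If $a^y$ is optimal for $\delta_y\otimes Q$, then $\sum_y\lambda\{y\}a^y$ is feasible for $\lambda\otimes Q$. This proves the left inequality.

For the right one, let $a$ be optimal for $\lambda\otimes Q$. Split each face $C$ into the faces $C'$ obtained by fixing its free coordinates in $J$, and divide $a_C$ equally among them. The measure $\sum_Ca_C\mu_C$ does not change. We have $c(C')\ge c(C)-1$, and $\widehat Z(C)$ is the average of the numbers $\widehat Z(C')$. Hence the objective decreases by at most
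\[
\sum_{C:\,c(C)\ge1}a_C\,|\widehat Z(C)|\le\tfrac12 ,
\]
where we used $\sum_Ca_C\le1$ and $|\widehat Z(C)|\le\frac12$ for these faces. Each new face lies in one set $\{x:x_J=y\}$. If $\lambda\{y\}=0$, its weight is zero. Otherwise, the weights of the faces in this set, divided by $\lambda\{y\}$, are feasible for $\delta_y\otimes Q$. This proves \eqref{G}.

By \eqref{G}, the value $\rho[Z,\lambda\otimes Q]$ exceeds the $\lambda$-average of the conditional risks by an amount between $0$ and $t/(2\tau)$. Consequently,
\[
\Delta_J(\rho)\le\frac t{2\tau},\qquad J\in\Jc .
\]
Under the uniform distribution on the cube, the indicator of $\{\chi=1\}$ has risk at least $(1+t)/2$, as we see by giving weight one to the whole cube. Under $\frac12(\delta_{\mathbf0}+\delta_{\mathbf1})$, only vertices can have positive weight, and the indicator of $\{\mathbf1\}$ has risk $1/2$. The two models have the same distribution. Thus $\rho$ is at distance at least $t/4$ from every law invariant form.
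\end{example}

\begin{example}[Slowly varying weights]\label{e:weights}
Suppose $\tau^*<\infty$. Let $\kappa(x)$ be the least number of complements $J^c$, $J\in\Jc$, that cover $\{j:x_j\ne0\}$. Then $\kappa(\mathbf0)=0$ and $\kappa(\mathbf1)=\tau^*$. We define
\[
w=1+\frac t{\tau^*}\,\kappa,\qquad\rho[Z,P]=\frac{\int wZ\,dP}{\int w\,dP}.
\]
This form is monetary and linear in $Z$.

Fix $J\in\Jc$. Let $w_J(x)$ be the value of $w$ at the point obtained from $x$ by setting the coordinates outside $J$ to $0$. Then $0\le w-w_J\le t/\tau^*$. Let $\sigma$ be defined as $\rho$, with $w_J$ in place of $w$. Since $w_J$ depends only on $x_J$, the value $\sigma[Z,\lambda\otimes Q]$ is the average of the conditional risks under the measure proportional to $w_J\lambda$. Hence $\Delta_J(\sigma)=0$. For $Z\in\Bb_1(\Xc)$ and $s=\sigma[Z,P]$, we have $\int w_J(Z-s)\,dP=0$, and so
\[
|\rho[Z,P]-s|=\frac{\big|\int(w-w_J)(Z-s)\,dP\big|}{\int w\,dP}\le\frac t{\tau^*}.
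\]
By Lemma~\ref{l:compare}(iii),
\[
\Delta_J(\rho)\le\frac{4t}{\tau^*},\qquad J\in\Jc .
\]
Under $\frac12(\delta_{\mathbf0}+\delta_{\mathbf1})$, the indicators of $\{\mathbf1\}$ and $\{\mathbf0\}$ have the same distribution, but their risks differ by $t/(2+t)\ge t/3$. Thus $\rho$ is at distance at least $t/6$ from every law invariant form.
\end{example}

Reweighting by a fixed function commutes with conditioning; see \cite{CMR} for a study of such distortions. For this reason, the form in Example~\ref{e:weights} satisfies the implication defining conditional consistency exactly, for every $J$, if we require $Q'=Q$ in \eqref{premise}. The comparison of \emph{different} kernels, which is a feature of the definition in \cite{DR}, is therefore indispensable in Theorem~\ref{t:upper}.

\begin{example}[Composition along a chain]\label{e:chain}
Let $S_1\subsetneq\dots\subsetneq S_r$ be a sparse chain, and put $S_0=\emptyset$ and $S_{r+1}=N$. We use a standard composition of conditional risk mappings \cite{RS}. For $\theta\in[0,1]^{r+1}$, define $\sigma_\theta[Z,P]=Z_0$, where $Z_{r+1}=Z$ and
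\[
Z_{k-1}=(1-\theta_k)\,\Eb_P\big[Z_k\,\big|\,x_{S_{k-1}}\big]+\theta_k\esssup_P\big[Z_k\,\big|\,x_{S_{k-1}}\big],\qquad k=r+1,\dots,1 .
\]
Both operations refer to the conditional distribution of $P$ given $x_{S_{k-1}}$. Conditional distributions on Polish spaces can be chosen jointly Borel in $P$ and in the conditioning variable \cite[Prop.~7.27]{BS}. Thus $\sigma_\theta$ is Borel in $P$, and it is a coherent monetary form. Each step is nonexpansive and preserves the range $[0,1]$, whence
\begin{equation}\label{lip}
\|\sigma_\theta-\sigma_{\theta'}\|\le\sum_k|\theta_k-\theta'_k| .
\end{equation}

Suppose $S_a\subseteq J\subseteq S_b$, and the numbers $\theta_k$, $a<k\le b$, are all equal to $0$ or all equal to $1$. Then $\sigma_\theta$ is conditionally consistent with respect to $J$. To see this, let $P=\lambda\otimes Q$, and let $T$ denote the conditional expectation in the first case and the conditional essential supremum in the second. By the tower property of $T$,
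\[
Z_a=T\big[\,T[Z_b\,|\,x_J]\,\big|\,x_{S_a}\big].
\]
For $\lambda$-almost all $y$, the conditional distributions of $P$ given $x_{S_k}$, $k\ge b$, are also conditional distributions of $\delta_y\otimes Q$. Under the latter measure, $x_{S_a}$ is constant. Hence $T[Z_b\,|\,x_J=y]=\sigma_\theta[Z,\delta_y\otimes Q]$ for $\lambda$-almost all $y$. The operations that lead from this function to $Z_0$ are monotonic and depend only on $\lambda$, which proves the consistency.

Now let $\rho=\sigma_\theta$ with $\theta_1=\dots=\theta_r=t/r$ and $\theta_{r+1}=0$. For $J\in\Jc$, take the largest $a$ and the smallest $b$ with $S_a\subseteq J\subseteq S_b$. The sets $S_k$, $a<k<b$, are incomparable with $J$, and so $b-a\le3$. Setting $\theta_{a+1},\dots,\theta_b$ to zero produces a form with no defect with respect to $J$. By \eqref{lip} and Lemma~\ref{l:compare}(iii),
\[
\Delta_J(\rho)\le\frac{12t}r,\qquad J\in\Jc .
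\]

Let $z^k$ be the vertex equal to $1$ on $S_k\setminus S_{k-1}$ and to $0$ elsewhere, and let $Z$ be the indicator of $\Xc\setminus\{\mathbf0\}$. For $p\in(0,1)$, it has the same distribution under
\[
P=(1-p)\delta_{\mathbf0}+\frac pr\sum_{k=1}^r\delta_{z^k}\qquad\text{and}\qquad P'=(1-p)\delta_{\mathbf0}+p\,\delta_{z^{r+1}} .
\]
Since $x_{S_r}$ is constant under $P'$ and $\theta_{r+1}=0$, we have $\rho[Z,P']=p$. Under $P$, let $\zeta_k$ be the value of $Z_k$ at $\mathbf0$. For $k\le r$, given that the coordinates in $S_{k-1}$ are all $0$, the function $Z_k$ equals $1$ at $z^k$ and $\zeta_k$ at the remaining points of the support. Hence $\zeta_{k-1}\ge(1-t/r)\zeta_k+t/r$, and
\[
\rho[Z,P]=\zeta_0\ge1-(1-t/r)^r\ge1-e^{-t}\ge t/2 .
\]
Letting $p\downarrow0$, we see that $\rho$ is at distance at least $t/4$ from every law invariant form. For $r=t=1$ we have $\zeta_0=1$, and the distance is at least $1/2$.
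\end{example}

Together with Theorem~\ref{t:upper}, the following result proves \eqref{main}.

\begin{theorem}\label{t:lower}
Let $\Jc$ be a nonempty family of nonempty proper subsets of $N$.
\begin{enumerate}
\item If $\ell=\ell(\Jc)<\infty$, then for every $\varepsilon\ge0$ a coherent monetary form $\rho$ on $\Xc$ exists such that $\Delta_J(\rho)\le\varepsilon$ for all $J\in\Jc$, and
\[
\|\rho-\sigma\|\ge\tfrac1{288}\min(1,\ell\varepsilon)
\]
for every law invariant form $\sigma$, and in particular for every entropic form.
\item If $\ell(\Jc)=\infty$, then a coherent monetary form on $\Xc$ exists that is conditionally consistent with respect to all $J\in\Jc$ and is at distance at least $1/2$ from every law invariant form.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By Lemma~\ref{l:walk}, one of the numbers $\tau$, $\tau^*$, $r$ is at least $\ell/4$. The form from the corresponding example has all defects at most $48t/\ell$, and its distance from every law invariant form is at least $t/6$. We take $t=\min(1,\ell\varepsilon/48)$.

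(ii) By Lemma~\ref{l:walk}, a cut $S_1$ exists. Consider Example~\ref{e:chain} with $r=t=1$, so that $\theta=(1,0)$. Every $J\in\Jc$ lies between $S_0$ and $S_1$, or between $S_1$ and $S_2$. In both cases, the form is conditionally consistent with respect to $J$, and the example gives the bound on the distance.
\end{proof}

For instance, on $\{0,1\}^n$, a coherent form can have defect at most $1/(2n)$ with respect to every single coordinate, and still be at distance at least $1/4$ from all law invariant forms (Example~\ref{e:cover} with $t=1$). In contrast, the same defect with respect to only two sets, one coordinate and its complement, puts a monetary form within $O(1/n)$ of an entropic form.

\section{Conclusions}

A monetary risk form can be conditionally consistent with respect to a family of observations without being entropic if and only if the family has a cut. Even then, every incomparable pair forces entropic conditional forms on its symmetric difference. Without a cut, a tolerance $\varepsilon$ allows a departure from the entropic forms of the exact order $\min(1,\ell(\Jc)\varepsilon)$, and requiring coherence does not reduce this order.

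The absolute constants in \eqref{main} are far apart, and we have not tried to optimize them. The proofs use the full domain of a risk form, including finitely supported measures with perfectly dependent coordinates; they do not cover forms defined only for product measures or for measures with positive densities. Two further questions remain open here: the correct order when law invariance is assumed in advance, and the distance from an approximately consistent form to the exactly consistent ones when the family has a cut.

\end{document}
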